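# SHARP RATES FOR ALISTA: ANALYTIC WEIGHTS ARE MINIMAX OPTIMAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Analytic LISTA (ALISTA) recovers all bounded $s$-sparse vectors with no false positives. Its error bound contracts by $(2s-1)\tilde\mu$ per layer, where $\tilde\mu$ is the generalized mutual coherence (Liu et al., 2019). Under the same assumptions, we prove that support selection with explicit thresholds attains the strictly smaller factor $s\tilde\mu/(1-(s-1)\tilde\mu)$. The bound is exact: on simplex dictionaries, no learned threshold network without false positives has a smaller worst-case $\ell_1$ error at any depth. For *every* dictionary that meets the assumptions, we show that the best error reduction per layer is $1/(s\mu_*)$ up to an additive 1, where $\mu_*\le\tilde\mu$ is computable by linear programming. We then allow $t$ false positives. On Gaussian dictionaries with $N$ rows, the closed-form ALISTA weights attain the factor $s/\sqrt{(\min\{t,s\}+1)N}$ up to logarithms, which covers nearly linear sparsity. A lower bound for learned networks with balanced layers matches this up to logarithms.

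## 1 INTRODUCTION

In sparse recovery, a vector $x^*\in\mathbb R^M$ with few nonzero entries is to be estimated from

$$b=Dx^*,\qquad D=[d_1,\dots,d_M]\in\mathbb R^{N\times M},\quad N<M. \tag{1}$$

Learned ISTA (LISTA; Gregor & LeCun, 2010) turns iterative shrinkage into a network whose matrices and thresholds are trained. Its coupled form (Chen et al., 2018) reads

$$x^{(k+1)}=\eta_{\theta^{(k)}}\big(x^{(k)}-(W^{(k)})^T(Dx^{(k)}-b)\big),\qquad x^{(0)}=0, \tag{2}$$

with $\eta_\theta(z)=\operatorname{sign}(z)(|z|-\theta)_+$ applied entrywise. A *false positive* is an index $i$ with $x^{(k)}_i\ne0=x_i^*$.

Liu et al. (2019) showed that one matrix $W$, computed from $D$ alone, suffices for linear convergence. Let $\tilde\mu$ be the least value of $\max_{i\ne j}|\langle w_i,d_j\rangle|$ subject to $\langle w_i,d_i\rangle=1$ for all $i$. Their Theorem 1 assumes $(2s-1)\tilde\mu<1$. With its best step size, it gives no false positives and

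$$\|x^{(k)}-x^*\|_2\le sB\big((2s-1)\tilde\mu\big)^k \tag{3}$$

for all $s$-sparse $x^*$ with entries bounded by $B$.

Their Theorem 2 is a lower bound for random signals. Its factor is $\bar\sigma_{\min}3^{-s}$ per layer, where $\bar\sigma_{\min}$ comes from a singular value condition on the weights. The two results identify the convergence as linear, but they leave a gap, exponential in $s$, in what learning might gain at each layer.

### 1.1 RELATED WORK

The condition $(2s-1)\tilde\mu<1$ and the bound (3) remain the standard guarantee; see (Melnyk & Neumayer, 2026). Chen et al. (2018) introduced *support selection*, which exempts the largest entries from shrinkage. They proved a strict gain from it, at large depth, for signals bounded away from zero. Chen et al. (2021) added momentum and obtained the eventual factor $1-\sqrt{1-(2s-1)\mu}$ at coherence $\mu$, as well as superlinear convergence with instance-dependent parameters. Both of these results assume a lower bound on the nonzero magnitudes. We assume none.

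The closest classical result is that of Jiao et al. (2017). They analyzed iteration (4) below with $W=D$ and geometric thresholds, and obtained the factor $2s\mu$. Maleki (2009) and Wang et al. (2015) gave coherence analyses with adaptive thresholds. The expression $s\mu/(1-(s-1)\mu)$ appears in Tropp (2004), where it bounds the quantity in the exact recovery condition. Optimizing a dual matrix together with a column scaling is an idea of Juditsky & Nemirovski (2011), who used it for weighted $\ell_1$ recovery.

At nearly linear sparsity, linear convergence is known for other thresholding and homotopy methods (Blumensath & Davies, 2009; Xiao & Zhang, 2013; Oymak et al., 2018), including versions with $W\ne D$ (Lee et al., 2013). Our Theorem 3 uses the restricted isometry technique of this literature, and its order at $t=s$ is the familiar one. The dependence on $t$ in its proof parallels the recovery condition for generalized orthogonal matching pursuit (Wang et al., 2012).

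### 1.2 MOTIVATION AND CONTRIBUTIONS

To compare analytic with learned weights, one needs the value of the best contraction factor. We make three contributions.

- **A faster rate under the same assumptions.** Theorem 1 improves the factor in (3) for every dictionary to which (3) applies. It uses support selection and needs no training.
- **Optimality against learned networks.** Theorem 2 shows that the new bound is exactly minimax on simplex dictionaries. On each individual dictionary, it is optimal up to a ratio $1+O(s\mu_*)$ per layer.
- **The value of false positives.** Theorems 3 and 4 give the trade-off between false positives and speed on Gaussian dictionaries. The upper bound holds for the Frobenius-norm weights that ALISTA uses in practice, which (3) does not cover.

## 2 ANALYTIC LISTA: THE OPTIMAL RATE WITHOUT FALSE POSITIVES

Let $H_\theta$ keep an entry $z_i$ if $|z_i|>\theta_i$ and set it to zero otherwise. We analyze

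$$x^{(k+1)}=H_{\theta^{(k)}}\big(x^{(k)}-W^T(Dx^{(k)}-b)\big),\qquad x^{(0)}=0. \tag{4}$$

With our parameters, at most $s$ entries exceed their thresholds. For a scalar threshold, (4) is therefore ALISTA with the support selection of Chen et al. (2018), trusting the $s$ largest entries. All proofs are in the appendices.

### 2.1 RECOVERY ERROR UPPER BOUND

**Assumption 1.** *The columns of $D$ are nonzero, $2\le s<M$, there is no noise, and*
$$x^*\in\mathcal X(B,s)=\{x:\|x\|_\infty\le B,\ \|x\|_0\le s\}.$$

**Definition 1.** *A triple $(W,r,\mu)$, with $r\in\mathbb R^M$ and $\min_i r_i=1$, is admissible if*
$$\langle w_i,d_i\rangle=1,\qquad |\langle w_i,d_j\rangle|\,r_j\le\mu\,r_i\quad(i\ne j).$$
*The infimum of the admissible $\mu$ is denoted by $\mu_*=\mu_*(D)$.*

The choice $r=\mathbf 1$ shows that $\mu_*\le\tilde\mu$. For fixed $\mu$, the displayed constraints are linear in the variables $w_i/r_i$ and $1/r_i$. Thus $\mu_*$ can be found by linear programming and bisection.

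**Theorem 1** (Recovery error upper bound). *Let $(W,r,\mu)$ be admissible with $0<(2s-1)\mu<1$. Set*
$$\rho=\frac{s\mu}{1-(s-1)\mu},\qquad \theta_i^{(k)}=r_i\,s\mu B\rho^k. \tag{5}$$
*Under Assumption 1, iteration (4) has no false positives, and for all $k\ge0$,*
$$\|x^{(k)}-x^*\|_1\le\|r\|_\infty\,sB\rho^k,\qquad \|x^{(k)}-x^*\|_2\le\|r\|_\infty\sqrt{2s}\,B\rho^k. \tag{6}$$

Taking $r=\mathbf 1$ and $\mu=\tilde\mu$ gives the weights and assumptions of Liu et al. (2019), with scalar thresholds. The inequality $\rho<(2s-1)\mu$ is equivalent to $(2s-1)\mu<1$, so the improvement is always strict. The ratio of the two factors tends to $s/(2s-1)$ as $\mu\to0$.

The proof of (3) charges each coordinate both the threshold and the worst possible interference from the other coordinates. We show that these two costs cannot peak together. If many coordinates are still below the threshold, then they are small, and the interference is small as well.

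The scaling $r$ can also widen the range of sparsity. Take $D=[I_N,\ N^{-1/2}\mathbf 1]$, for which $\tilde\mu=N^{-1/2}$, so that (3) needs $s<(1+\sqrt N)/2$. With $r=(1,\dots,1,\sqrt N)$, the kernel of $D\operatorname{diag}(r)$ is spanned by a sign vector $\sigma$. The rows of $((N+1)I-\sigma\sigma^T)/N$ then lie in its row space, so $\mu=1/N$ is admissible. Theorem 1 covers all $s\le N/2$, which is the whole range of unique recovery.

### 2.2 RECOVERY ERROR LOWER BOUND

We compare (4) with a much larger class than (2).

**Definition 2.** *A threshold network is a sequence of maps $b\mapsto x^{(k)}\in\mathbb R^M$ with $x^{(0)}=0$, together with fixed vectors $w_i^{(k)}$ and numbers $\theta_i^{(k)}\ge0$, such that whenever $x^{(0)}=\dots=x^{(k)}=0$,*
$$x_i^{(k+1)}\ne0\iff|\langle w_i^{(k)},b\rangle|>\theta_i^{(k)}. \tag{7}$$
*The class $\mathcal T_t$ consists of those with at most $t$ false positives in each layer, for every $x^*\in\mathcal X(B,s)$.*

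No structure is imposed on the layers after the first nonzero output. The definition includes untied and uncoupled LISTA, momentum, support selection and coordinatewise thresholds, with no bound on the weights. It excludes thresholds that depend on $b$.

**Theorem 2** (Recovery error lower bound). *Under Assumption 1, every network in $\mathcal T_0$ satisfies the following at every depth $k$.*

*(a) For any dictionary, with $\nu=\min\{1,s\mu_*\}$,*
$$\sup_{x^*\in\mathcal X(B,s)}\|x^{(k)}-x^*\|_2\ge B\Big(\frac{\nu}{1+\nu}\Big)^k.$$

*(b) Let the columns of $D$ be the $N+1$ unit vertices of a centered regular simplex, so that $\tilde\mu=1/N$, and let $2s\le N$. Then*
$$\sup_{x^*\in\mathcal X(B,s)}\|x^{(k)}-x^*\|_1\ge sB\Big(\frac{s\tilde\mu}{1-(s-1)\tilde\mu}\Big)^k.$$

Part (b) equals the $\ell_1$ bound in (6), including the prefactor. On these dictionaries, the analytic network is an exact minimizer of the worst-case $\ell_1$ error over $\mathcal T_0$, at all depths simultaneously.

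### 2.3 HOW MUCH IS LEFT TO LEARN

Let $\rho_{\rm opt}$ be the infimum over $\mathcal T_0$ of $\limsup_k(\sup_{x^*}\|x^{(k)}-x^*\|_2)^{1/k}$. Letting $\mu\downarrow\mu_*$ in Theorem 1 and applying Theorem 2(a) gives the following.

**Corollary 1.** *For every dictionary with $0<(2s-1)\mu_*<1$,*
$$\frac{s\mu_*}{1+s\mu_*}\le\rho_{\rm opt}\le\frac{s\mu_*}{1-(s-1)\mu_*},\qquad\text{and hence}\qquad\Big|\frac1{\rho_{\rm opt}}-\frac1{s\mu_*}\Big|\le1.$$

Table 1: Contraction factors without false positives.

| | Analytic weights | Lower bound for learned weights |
|---|---|---|
| Liu et al. (2019) | $(2s-1)\tilde\mu$ | $\bar\sigma_{\min}3^{-s}$ (random signal) |
| Here, $(2s-1)\mu_*<1$ | $s\mu_*/(1-(s-1)\mu_*)$ | $s\mu_*/(1+s\mu_*)$ (worst case) |
| Here, simplex | $s/(N+1-s)$ | $s/(N+1-s)$ (worst case) |

## 3 ANALYTIC LISTA WITH FALSE POSITIVES

For an admissible triple, $G=\operatorname{diag}(r)^{-1}W^TD\operatorname{diag}(r)$ has unit diagonal and rank at most $N$. The Welch argument $(\operatorname{tr}G)^2\le N\|G\|_F^2$ gives $\mu_*^2\ge(M-N)/(N(M-1))$. For $M\ge2N$, Theorem 1 is therefore confined to $s=O(\sqrt N)$. We now permit $t$ false positives and write $\bar t=\min\{t,s\}$.

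In this section, $D$ has independent $\mathcal N(0,1/N)$ entries and $2N\le M\le e^{cN}$. The symbols $c,C$ denote positive absolute constants. We use soft thresholding and the practical weights of Liu et al. (2019):

$$\tilde W=\arg\min_W\|W^TD\|_F^2\quad\text{subject to}\quad\langle w_i,d_i\rangle=1\ \text{ for all }i. \tag{8}$$

### 3.1 RECOVERY ERROR UPPER BOUND

**Theorem 3.** *Fix $s$ and $t\ge0$, and suppose that*
$$\rho_+:=Cs\sqrt{\frac{\log(eM/s)}{(\bar t+1)N}}<1.$$
*With probability at least $1-1/M$, iteration (2) with*
$$W^{(k)}=\tilde W,\qquad\theta^{(k)}=\frac{\sqrt s\,B\rho_+^{k+1}}{\sqrt s+\sqrt{\bar t+1}}$$
*belongs to $\mathcal T_t$ and satisfies $\|x^{(k)}-x^*\|_2\le\sqrt s\,B\rho_+^k$ for all $k$ and all $x^*\in\mathcal X(B,s)$.*

At $t=s$, the condition is $s\log(eM/s)\le cN$.

### 3.2 RECOVERY ERROR LOWER BOUND

**Definition 3.** *A threshold network with positive thresholds is $\kappa$-balanced if, in each layer $k$, at least half of the numbers $\|w_i^{(k)}\|_2/\theta_i^{(k)}$ are at least $1/\kappa$ times the largest.*

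Different layers may be unrelated in direction and scale. With high probability, the network of Theorem 3 is $C$-balanced (Appendix D).

**Theorem 4.** *With probability at least $1-Ce^{-cN}$, the following holds. Put $L=\log(eM/N)$, and suppose that $t\le cM$ and*
$$\xi:=s\sqrt{\frac{L}{(\bar t+1)N}}\le c.$$
*Then every $\kappa$-balanced network in $\mathcal T_t$, even one chosen after seeing $D$, has $\sup_{x^*}\|x^{(k)}-x^*\|_2\ge\frac B2\rho_-^k$ for all $k$, where*
$$\rho_-=\frac{c\,\xi}{\kappa}\cdot\frac{\log(1/\xi)}{\log M}\cdot\begin{cases}1,&t+1\le cs,\\ L^{-1/2},&\text{otherwise.}\end{cases}$$

The ratio $\rho_+/\rho_-$ is always $O(\kappa\log^{3/2}M)$, even when a constant fraction of the coordinates may be false positives. Now fix $\epsilon>0$ and $\kappa\ge C$. If $N^{1+\epsilon}\le M\le N^{1/\epsilon}$, $\xi\le N^{-\epsilon}$ and $t+1\le cs$, the ratio is bounded. The optimal factor among balanced networks is then
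$$\Theta\Big(s\sqrt{\frac{\log N}{(t+1)N}}\Big),$$
and the analytic weights (8) attain it.

## 4 CONCLUSIONS AND FUTURE WORK

Support selection improves the ALISTA rate on the full signal class. Without false positives, learning can improve the resulting worst-case factor only at second order in $s\mu_*$, and on simplex dictionaries not at all. With false positives, analytic weights remain optimal up to logarithms among balanced networks on Gaussian dictionaries.

Our results concern noiseless, worst-case recovery. We have not determined where $\rho_{\rm opt}$ lies within the interval of Corollary 1 for a general dictionary, or whether balance is needed in Theorem 4.

## REFERENCES

- T. Blumensath, M. Davies. Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.*, 2009.
- X. Chen, J. Liu, Z. Wang, W. Yin. Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. *NeurIPS*, 2018.
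- X. Chen, J. Liu, Z. Wang, W. Yin. Hyperparameter tuning is all you need for LISTA. *NeurIPS*, 2021.
- S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Struct. Algorithms*, 2003.
- Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.
- K. Gregor, Y. LeCun. Learning fast approximations of sparse coding. *ICML*, 2010.
- Y. Jiao, B. Jin, X. Lu. Iterative soft/hard thresholding with homotopy continuation for sparse recovery. arXiv:1704.03121, 2017.
- A. Juditsky, A. Nemirovski. On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization. *Math. Program.*, 2011.
- K. Lee, Y. Bresler, M. Junge. Oblique pursuits for compressed sensing. *IEEE Trans. Inf. Theory*, 2013.
- J. Liu, X. Chen, Z. Wang, W. Yin. ALISTA: Analytic weights are as good as learned weights in LISTA. *ICLR*, 2019.
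- A. Maleki. Coherence analysis of iterative thresholding algorithms. arXiv:0904.1193, 2009.
- O. Melnyk, S. Neumayer. Data-driven regularization for inverse problems. arXiv:2610.40048, 2026.
- S. Oymak, B. Recht, M. Soltanolkotabi. Sharp time–data tradeoffs for linear inverse problems. *IEEE Trans. Inf. Theory*, 2018.
- J. Tropp. Greed is good: Algorithmic results for sparse approximation. *IEEE Trans. Inf. Theory*, 2004.
- J. Wang, S. Kwon, B. Shim. Generalized orthogonal matching pursuit. *IEEE Trans. Signal Process.*, 2012.
- Y. Wang, J. Zeng, Z. Peng, X. Chang, Z. Xu. Linear convergence of adaptively iterative thresholding algorithms for compressed sensing. *IEEE Trans. Signal Process.*, 2015.
- L. Xiao, T. Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM J. Optim.*, 2013.

## A PROOF OF THEOREM 1

Let $R=\operatorname{diag}(r)$. Replacing $x,D,W$ by $R^{-1}x,DR,WR^{-1}$ keeps the signal in $\mathcal X(B,s)$ and reduces the theorem to $r=\mathbf 1$. Then $X=I-W^TD$ has zero diagonal and entries bounded by $\mu$. With $e^{(k)}=x^{(k)}-x^*$, the argument of $H$ in (4) is $x^*+Xe^{(k)}$.

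Put $\alpha=(s-1)\mu$, $\beta=\alpha/(1-\alpha)$, and $\theta_k=s\mu B\rho^k$ for $k\ge-1$. Then
$$s\mu\theta_k=(1-\alpha)\theta_{k+1}\le\theta_{k+1}. \tag{9}$$

The case $x^*=0$ is trivial, so let $S=\operatorname{support}(x^*)\ne\varnothing$. Define the interference level
$$\phi_{-1}=\alpha B,\qquad\phi_k=\mu\max_{i\in S}\sum_{j\in S\setminus\{i\}}|e_j^{(k)}|\quad(k\ge0).$$
Also let $q_k=\theta_k+\phi_k$ and $n_k=\#\{i\in S:|x_i^*|>q_k\}$.

**Lemma 1.** *For every $k\ge-1$:*

*(a) $e^{(k+1)}$ is supported in $S$, and each $i\in S$ satisfies $|e_i^{(k+1)}|\le\phi_k$ or $|e_i^{(k+1)}|=|x_i^*|\le q_k$;*

*(b) $\phi_k\le(\beta+n_k/s)\theta_k$;*

*(c) $\mu\|e^{(k+1)}\|_1\le\theta_{k+1}$.*

*Proof.* First, (a) and (b) imply (c). By (a), the $n_k$ coordinates with $|x_i^*|>q_k$ have error at most $\phi_k$, and the others have error at most $q_k$. Thus
$$\|e^{(k+1)}\|_1\le s\phi_k+(s-n_k)\theta_k\le s(1+\beta)\theta_k=\frac{s\theta_k}{1-\alpha}=\frac{\theta_{k+1}}\mu.$$

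For $k=-1$ we have $\theta_{-1}=(1-\alpha)B$, $q_{-1}=B$ and $\phi_{-1}=\beta\theta_{-1}$. Since $e^{(0)}=-x^*$, both (a) and (b) hold. Now assume the lemma for $k$.

**Step 1: (a) for $k+1$.** For $i\notin S$, (c) gives $|(Xe^{(k+1)})_i|\le\theta_{k+1}$, so entry $i$ is set to zero. For $i\in S$, we have $|(Xe^{(k+1)})_i|\le\phi_{k+1}$. If the entry is kept, its error is at most $\phi_{k+1}$. If it is set to zero, its error is $|x_i^*|\le\theta_{k+1}+\phi_{k+1}$.

**Step 2: (b) for $k+1$.** By (a) for $k$, a coordinate with $|e_i^{(k+1)}|>\max\{\phi_k,q_{k+1}\}$ must satisfy $q_{k+1}<|x_i^*|\le q_k$. There are at most $(n_{k+1}-n_k)_+$ such coordinates, and each has error at most $\phi_k+\theta_k$. The sum defining $\phi_{k+1}$ has at most $s-1$ terms, so
$$\phi_{k+1}\le\alpha\max\{\phi_k,q_{k+1}\}+\mu\theta_k(n_{k+1}-n_k)_+. \tag{10}$$

If $q_{k+1}\ge\phi_k$, then (9) and (10) give
$$(1-\alpha)\phi_{k+1}\le\alpha\theta_{k+1}+(1-\alpha)\theta_{k+1}n_{k+1}/s,$$
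which is (b).

If $q_{k+1}<\phi_k$, then $q_{k+1}<q_k$ and so $n_{k+1}\ge n_k$. Using (b) for $k$ and $\alpha\le s\mu$ in (10),
$$\phi_{k+1}\le s\mu\theta_k(\beta+n_k/s)+\mu\theta_k(n_{k+1}-n_k)=s\mu\theta_k(\beta+n_{k+1}/s).$$
Now (9) gives (b). $\square$

*Proof of Theorem 1.* Part (a) excludes false positives, and (c) is the $\ell_1$ bound. For $k\ge0$ we have $\phi_k\le\mu\|e^{(k)}\|_1\le\theta_k$, so
$$\|e^{(k+1)}\|_\infty\le q_k\le2\theta_k\le2B\rho^{k+1}.$$
Also $\|e^{(0)}\|_\infty\le B$. The $\ell_2$ bound follows from $\|e\|_2^2\le\|e\|_1\|e\|_\infty$. $\square$

## B PROOF OF THEOREM 2

Call $x$ *$k$-silent* if the input $b=Dx$ gives $x^{(0)}=\dots=x^{(k)}=0$. By (7), this is equivalent to
$$|\langle w_i^{(j)},Dx\rangle|\le\theta_i^{(j)}\quad\text{for all }i\text{ and all }j<k.$$
Scaling a $k$-silent vector toward zero keeps it $k$-silent. Its error at depth $k$ equals its norm.

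Write $\|v\|_{(s)}$ for the sum of the $s$ largest magnitudes of $v$. The dual norm is $\max\{\|v\|_\infty,\|v\|_1/s\}$. Write $v_{-i}$ for $v$ with entry $i$ removed.

### B.1 PROOF OF PART (a)

For $r\ge0$, define
$$F_i(r)=\inf_{\langle w,d_i\rangle=1}\big\|(r_j\langle w,d_j\rangle)_{j\ne i}\big\|_{(s)}.$$
The map $F$ is finite, monotone and positively homogeneous. It is upper semicontinuous, being an infimum of continuous functions. If $r^n\to r$, then for each $\epsilon>0$ we eventually have $r^n\ge(1-\epsilon)r$, so $F$ is lower semicontinuous too.

**Lemma 2.** *If $r>0$ and $F_i(r)<\lambda r_i$ for all $i$, then $\lambda\ge\nu$.*

*Proof.* We may assume $\lambda<1$ and $\min_ir_i=1$. Put $\bar D=D\operatorname{diag}(r)$. By hypothesis, for each $i$ the row space of $\bar D$ contains a vector $g$ with $g_i=1$ and $\|g_{-i}\|_{(s)}\le\lambda$.

Take $0\ne v\in\ker\bar D$, and let $|v_i|=\|v\|_\infty$. From $\langle g,v\rangle=0$ we get
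$$\|v\|_\infty\le\lambda\max\{\|v\|_\infty,\|v_{-i}\|_1/s\}.$$
Since $\lambda<1$, it follows for every $j$ that
$$|v_j|\le\|v\|_\infty\le(\lambda/s)\|v_{-i}\|_1\le(\lambda/s)\|v_{-j}\|_1.$$

Thus $v_{-j}\mapsto-v_j$, for $v\in\ker\bar D$, is a well-defined functional of norm at most $\lambda/s$ on a subspace of $\ell_1^{M-1}$. By Hahn–Banach, there is $g'\perp\ker\bar D$ with $g'_j=1$ and $\|g'_{-j}\|_\infty\le\lambda/s$. Write $g'=\bar D^T\bar w$ and set $w_j=r_j\bar w$. Doing this for every $j$ makes $(W,r,\lambda/s)$ admissible. Hence $\lambda\ge s\mu_*$. $\square$

**Step 1: a hard profile.** We use a standard perturbation argument from nonlinear Perron–Frobenius theory. By Brouwer's theorem, the map
$$r\mapsto\frac{F(r)+\epsilon\mathbf 1}{\|F(r)+\epsilon\mathbf 1\|_1}$$
has a fixed point $r^\epsilon>0$ in the probability simplex. So $F(r^\epsilon)+\epsilon\mathbf 1=\lambda_\epsilon r^\epsilon$, and $\lambda_\epsilon\ge\nu$ by Lemma 2. Taking a subsequential limit as $\epsilon\to0$ and rescaling gives
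$$r\ge0,\qquad\|r\|_\infty=1,\qquad F(r)\ge\nu r.$$

**Step 2: silent signals persist.** We may assume $\nu>0$. Let $h_k=B(\nu/(1+\nu))^k$, and let $Q_k\subset\mathcal X(B,s)$ consist of the $s$-sparse $x$ with $|x_j|\le h_kr_j$ for all $j$. We show by induction that every element of $Q_k$ is $k$-silent. The case $k=0$ is immediate.

Fix $i$, and write $w=w_i^{(k)}$ and $A=\|(r_j\langle w,d_j\rangle)_{j\ne i}\|_{(s)}$. Some $x\in Q_k$ has $x_i=0$ and $\langle w,Dx\rangle=h_kA$. This $x$ is $k$-silent and causes no false positive, so $\theta_i^{(k)}\ge h_kA$. Moreover,
$$A\ge|\langle w,d_i\rangle|F_i(r)\ge\nu r_i|\langle w,d_i\rangle|.$$
Hence every $x\in Q_{k+1}\subset Q_k$ satisfies
$$|\langle w,Dx\rangle|\le h_{k+1}\big(r_i|\langle w,d_i\rangle|+A\big)\le h_{k+1}(1+1/\nu)A\le\theta_i^{(k)}.$$
This completes the induction. Since $Q_k$ contains a vector of norm $h_k$, part (a) follows. $\square$

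### B.2 PROOF OF PART (b)

Here $M=N+1$, $D\mathbf 1=0$, and the stated factor is $\rho=s/(M-s)<1$. We show by induction that $B\rho^k\mathbf 1_S$ is $k$-silent whenever $|S|=s$. Assume this for $k$, and fix $i$. Write $h=B\rho^k$, $w=w_i^{(k)}$ and $\theta=\theta_i^{(k)}$.

If $i\notin S$, the absence of false positives gives $|\langle w,D\mathbf 1_S\rangle|\le\theta/h$.

If $i\in S$, use $D\mathbf 1_S=-D\mathbf 1_{S^c}$. The vector $\mathbf 1_{S^c}$ is $1/\rho$ times the average of $\mathbf 1_{S'}$ over the $s$-subsets $S'\subset S^c$, none of which contains $i$. Therefore $|\langle w,D\mathbf 1_S\rangle|\le\theta/(\rho h)$.

So $\rho h\mathbf 1_S$ is $(k+1)$-silent. Finally, $\|B\rho^k\mathbf 1_S\|_1=sB\rho^k$. $\square$

## C PROOF OF THEOREM 3

Since $\mathcal T_{\bar t}\subset\mathcal T_t$, we may assume $t\le s$.

**Lemma 3.** *Let $X=I-W^TD$ satisfy $\|X_{U,U}\|_2\le\delta$ whenever $|U|\le s+2t+1$. Put $\rho=\delta(1+\sqrt{s/(t+1)})$ and $R_k=\sqrt sB\rho^k$. Then (2), with $W^{(k)}=W$ and $\theta^{(k)}=\delta R_k/\sqrt{t+1}$, belongs to $\mathcal T_t$ and has $\|x^{(k)}-x^*\|_2\le R_k$.*

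*Proof.* Both claims hold at depth $0$. Assume them at depth $k$, and let $e=x^{(k)}-x^*$ and $S=\operatorname{support}(x^*)$. For $|T|\le t+1$, the set $S\cup T\cup\operatorname{support}(e)$ has at most $s+2t+1$ elements. Hence
$$\|(Xe)_{S\cup T}\|_2\le\delta R_k=\sqrt{t+1}\,\theta^{(k)}.$$
It follows that the set $T'$ of indices $i\notin S$ with $|(Xe)_i|>\theta^{(k)}$ has at most $t$ elements. These are the new false positives.

The new error is supported in $S\cup T'$. There its entries are bounded by $|(Xe)_i|+\theta^{(k)}\mathbf 1_{i\in S}$. Its norm is therefore at most $\delta R_k+\sqrt s\,\theta^{(k)}=R_{k+1}$. $\square$

*Proof of Theorem 3.* The matrix $P=D^T(DD^T)^{-1}D$ is a uniformly random orthogonal projection of rank $N$. Solving (8) column by column gives $\tilde w_i=(DD^T)^{-1}d_i/P_{ii}$.

Let $Y=(M/N)P-I$. For a fixed unit vector $v$ and $0<\epsilon<1$, we have $\Pr(|v^TYv|>\epsilon)\le2e^{-N\epsilon^2/12}$ (Dasgupta & Gupta, 2003). On each of the at most $(eM/s)^{4s}$ supports of size $4s$, take a $1/4$-net of the unit sphere with at most $9^{4s}$ points. The norm of a symmetric matrix is at most twice the maximum modulus of its quadratic form on such a net. A union bound gives, with probability at least $1-(s/(eM))^s\ge1-1/M$,
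$$\max_{|U|\le4s}\|Y_{U,U}\|_2\le\epsilon_0:=C_0\sqrt{s\log(eM/s)/N}.$$
For large $C$, the hypothesis $\rho_+<1$ ensures $4s\le M$ and $\epsilon_0\le1/2$.

Let $\Delta$ be the diagonal part of $Y$. Then $I-\tilde W^TD=(I+\Delta)^{-1}(\Delta-Y)$, whose principal submatrices of order at most $4s$ have norm at most $4\epsilon_0$. If $C\ge12C_0$, then $\delta=\rho_+/(1+\sqrt{s/(t+1)})$ is at least $4\epsilon_0$. Lemma 3 with this $\delta$ gives the theorem. $\square$

## D PROOF OF THEOREM 4

Let $\omega=\sqrt{L/N}$.

**Lemma 4.** *There are absolute constants $0<c_1\le1\le C_1$ such that, with probability at least $1-Ce^{-cN}$:*

*(i) $1/2\le\|d_l\|_2\le2$ for all $l$, and all singular values of $D$ lie in $[c_1\sqrt{M/N},\,3\sqrt{M/N}]$;*

*(ii) $\|D_{:,U}\|_2^2\le C_1L$ whenever $|U|=2N$;*

*(iii) $\|D^Tu\|_{(2N)}\ge c_1N\omega$ and $\|D^Tu\|_1\ge c_1M/\sqrt N$ for all unit vectors $u$.*

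*Proof.* For $m\ge n$, the singular values of a standard Gaussian $m\times n$ matrix lie within $\sqrt n+a$ of $\sqrt m$, except with probability $2e^{-a^2/2}$. This and union bounds give (i) and (ii), using $\binom M{2N}\le e^{2NL}$.

For (iii), let $q\in\{2N,M\}$ and $g\sim\mathcal N(0,I_M)$. Since $\|\cdot\|_{(q)}\le\sqrt q\|\cdot\|_2$, the min-max inequality of Gordon (1985) gives
$$\mathbb E\min_{\|u\|_2=1}\|\sqrt ND^Tu\|_{(q)}\ge\mathbb E\|g\|_{(q)}-\sqrt{qN}.$$
The minimum is $\sqrt q$-Lipschitz in $\sqrt ND$. By Gaussian concentration, it is at least $\mathbb E\|g\|_{(q)}-1.05\sqrt{qN}$, except with probability $e^{-N/800}$. This is at least $0.06\,\mathbb E\|g\|_{(q)}$, because $q\ge2N$ and $\mathbb E\|g\|_{(q)}\ge q\sqrt{2/\pi}$. Taking maxima over $q$ disjoint blocks shows that $\mathbb E\|g\|_{(q)}\ge cq\sqrt{\log(eM/q)}$, and (iii) follows. $\square$

Fix such a $D$. By (i) and the formula for $\tilde w_i$ in Appendix C, all $\|\tilde w_i\|_2$ lie between two positive absolute constants. This proves the balance claim in Section 3.2.

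*Proof of Theorem 4.* Put $\Lambda=4\log(C_2M)/\log(1/\xi)$, where $C_2$ is a large absolute constant. The definition of $\xi$ gives $s/N\le s\omega^2\le2\xi^2$. In particular $\xi\ge1/M$, so $\Lambda\ge4$. In each of two cases below we choose a number $\rho\le1/2$ with $\rho\ge\rho_-$.

**Step 1: reduction to one layer.** Call $u_i^{(k)}=w_i^{(k)}/\theta_i^{(k)}$ the *rows* of layer $k$, and let $A_k=\max_i\|u_i^{(k)}\|_2$. It suffices to prove
$$A_k\le\rho^{-k-1}/B\quad\text{for all }k. \tag{11}$$
Indeed, (11) and (i) make every 1-sparse vector of norm $B\rho^k/2$ $k$-silent.

Suppose that $k$ is the first index violating (11), and put $h=1/(\Lambda\rho A_k)\le B$. Every row $u$ of layer $k-n$, for $n\ge1$, has
$$h\|u\|_2\le\rho^{n-1}/\Lambda\le1/(n\Lambda).$$
At least $M/2$ rows of layer $k$ have $h\|u\|_2\ge1/(\kappa\Lambda\rho)$. Call these rows *strong*.

We will construct a random $\zeta\in\{0,\pm1\}^M$ and test the network on $x^*=h\zeta$. For a nonzero row $u$, write $\hat u=u/\|u\|_2$. The signal is $k$-silent if
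$$|\langle\hat u,D\zeta\rangle|\le n\Lambda\quad\text{for each }1\le n\le k\text{ and each nonzero row }u\text{ of layer }k-n. \tag{12}$$
In that event, a strong row $u_i$ produces a false positive if
$$\zeta_i=0\quad\text{and}\quad|\langle\hat u_i,D\zeta\rangle|>\kappa\Lambda\rho. \tag{13}$$

**Step 2: a tail bound.** Let $Z$ be a sum of independent centered variables bounded by $2$, with total variance at most $v\le\xi/e$. Bennett's inequality gives $\Pr(|Z|>a)\le2(ev/(2a))^{a/2}$. Hence
$$\Pr(|Z|>n\Lambda/2)\le2\xi^{n\Lambda/4}=2(C_2M)^{-n}.$$
A centered Gaussian with standard deviation at most $\xi$ obeys the same bound, since $1/(2\xi^2)\ge\log(1/\xi)$.

Below, $\langle\hat u,D\zeta\rangle$ is a sum of at most two such terms. A union bound then shows that (12) fails with probability at most $\sum_{n\ge1}4M(C_2M)^{-n}\le8/C_2$.

**Step 3: the case $t+1\le cs$.** Choose $m=2(t+1)$ strong rows, and let $\Pi$ be the orthogonal projection onto their span. Set
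$$\tau=\frac{c_1s\omega}{200\sqrt m}\le\xi,\qquad p=\frac s{40N},\qquad\rho=\frac\tau{40\kappa\Lambda}.$$
Draw $g\sim\mathcal N(0,I_N)$ and let $y=\tau\Pi g$. By Markov's inequality, the event $\mathcal E=\{\|\Pi g\|_2\le5\sqrt m\}$ has probability at least $24/25$. On $\mathcal E$ we have $\|y\|_2\le pc_1N\omega$.

The convex set $\{Dz:\|z\|_\infty\le1,\ \|z\|_1\le2N\}$ has support function $\|D^Tu\|_{(2N)}$. By (iii), on $\mathcal E$ we can write $y=pDz$ for such a $z$. Take the one of least Euclidean norm.

We now round at random, as in Maurey's empirical method. Independently for each $l$, let $\zeta_l=\operatorname{sign}(z_l)$ with probability $p|z_l|$, and $\zeta_l=0$ otherwise. Conditionally on $g\in\mathcal E$, we have $\mathbb E D\zeta=y$ and $\mathbb E\|\zeta\|_0\le s/20$.

For any unit vector $\hat u$, the variable $Z=\langle\hat u,D\zeta-y\rangle$ is conditionally a sum of independent centered terms bounded by $2$. By (ii), its variance is at most
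$$p\sum_l|z_l|\langle\hat u,d_l\rangle^2\le pC_1L=C_1s\omega^2/40=:v\le\xi/e.$$
Also, $\langle\hat u,y\rangle$ is Gaussian with standard deviation at most $\tau$, with equality for the chosen rows. So Step 2 applies.

Fix a chosen row $u_i$. Each of the following events, intersected with $\mathcal E$, has probability at most $1/20$:

- $\|\zeta\|_0>s$, by Markov's inequality;
- (12) fails, by Step 2;
- $\zeta_i\ne0$, since $p\le1/20$;
- $|\langle\hat u_i,y\rangle|\le\tau/20$, by the bound on the Gaussian density;
- $|\langle\hat u_i,D\zeta-y\rangle|>\tau/40$, by Chebyshev's inequality, since $v/\tau^2=O((t+1)/s)$.

With probability greater than $1/2$, therefore, $\mathcal E$ holds, $h\zeta\in\mathcal X(B,s)$, and both (12) and (13) hold. Summing over the $m$ chosen rows, some outcome is a valid signal with more than $m/2>t$ false positives. This is a contradiction.

**Step 4: the case $t+1>cs$.** Set $\rho=c_1\sqrt{s/N}/(6\kappa\Lambda)$. In this case $\xi/\sqrt L=O(\sqrt{s/N})$, so $\rho\ge\rho_-$ for a suitable leading constant in $\rho_-$.

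Split the indices into $s$ blocks with sizes in $[M/(2s),2M/s]$. Let $\zeta$ have one uniformly placed random sign in each block, independently. For a unit vector $\hat u$, put $Z=\langle\hat u,D\zeta\rangle$. By (i), $\mathbb EZ^2\le18s/N\le\xi/e$, so Step 2 applies.

Khintchine's inequality, Cauchy–Schwarz and (iii) give
$$\mathbb E|Z|\ge\frac1{\sqrt{2s}}\cdot\frac s{2M}\|D^T\hat u\|_1\ge\frac{c_1}3\sqrt{s/N}=2\kappa\Lambda\rho.$$
By the Paley–Zygmund inequality, $\Pr(|Z|>\kappa\Lambda\rho)\ge c_3:=c_1^2/648$.

Choose the constants so that $8/C_2\le c_3/4$ and $\Pr(\zeta_i\ne0)\le2s/M\le2\xi^2\le c_3/4$. For each strong row, (12) and (13) then hold together with probability at least $c_3/2$. So some outcome has at least $c_3M/4>t$ false positives, again a contradiction.

Thus (11) holds in both cases, and Theorem 4 follows. $\square$
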